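\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\Pe}{P_{\mathrm{err}}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Without Individual Tests, Nonadaptive Group Testing in the Linear Regime Has Two Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ items is defective independently with a fixed probability $p$, and the defective set must be found from $T$ nonadaptive group tests, each containing at least two items. We show that the least error probability has two phases, separated by a crossover at an explicit multiple of $n\log n$ tests. At least a constant factor below the crossover, it is asymptotic to $p^{\lfloor T/n\rfloor}$, provided $T/n$ stays away from the integers. At least a constant factor above it, for $T=o(n^{3/2})$, it has order $n\ee^{-\Lambda T/n}$, where $\Lambda$ is the constant in Aldridge's lower bound, with an extra factor $n/T$ if pools of size two attain $\Lambda$. The results extend to any fixed set of permitted pool sizes excluding one. We deduce that, even with no restriction on pools, a design with $n+o(n)$ tests and error probability at most a constant $\epsilon<p$ must test almost every item individually.
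\end{abstract}

\section{Introduction}

In group testing, an unknown subset of $n$ items is defective, and we try to identify it by testing pools of items. A test reports only whether its pool contains a defective item. The idea goes back to Dorfman \cite{dorfman}; see \cite{survey} for a survey. We work in the following setting.
\begin{itemize}
\item \emph{Nonadaptive testing:} all $T$ pools are chosen before any result is seen.
\item \emph{The linear regime:} items are defective independently with probability $p=1-q\in(0,1)$, which does not change with $n$.
\item \emph{Exact recovery:} misclassifying even one item counts as an error.
\end{itemize}
Here Aldridge \cite{aldridge} proved that individual testing is optimal: if $T<n$, the error probability is at least a positive constant. Bay, Price and Scarlett \cite{BPS} showed that it tends to $1$ if $T\le(1-\delta)n$.

Aldridge's proof first discards the individual tests, and then bounds the error probability of the design that remains. We ask how good such designs can really be. \emph{If every test must be a genuine pool, how many tests are needed?} The question arises whenever only certain pool sizes are available. Its answer also tells us whether individual testing is one optimal design among many, or essentially the only one.

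Fix a nonempty set $W\subseteq\{2,3,\dots\}$ of permitted pool sizes, or \emph{weights}, and let $r=\min W$. With natural logarithms, put
\[
c_w=-\log(1-q^{w-1}),\qquad a=c_r,\qquad \beta=\ee^{-a}=1-q^{r-1},\qquad \Lambda=\max_{w\in W}wc_w .
\]
The maximum exists because $wc_w\to0$, and $\Lambda\ge ra\ge2a$. A weight in $W$ attaining it is called \emph{optimal}. Write $\epsilon^*(n,T)$ for the least error probability achievable with at most $T$ tests of permitted weights, and put $\tau=T/n$. The main example is $W=\{2,3,\dots\}$, for which $\beta=p$ and $\Lambda$ is the constant $-L^*$ of \cite{aldridge}.

For \emph{noiseless tests}, the calculation in \cite{aldridge} (see also \cite[Lemma 3.2]{BPS}) gives
\begin{equation}\label{old}
\epsilon^*(n,T)\ge\min\{p,q\}\,\ee^{-\Lambda\tau}
\end{equation}
for every $T$. We know of no better earlier bound for $T\ge n$.

For \emph{noisy tests}, Hintze, Krieg, Scheftelowitsch and Zhu \cite{HKSZ} found a sharp threshold of order $n\log n$. Removing the noise from their formula, and restricting it to weights in $W$, suggests that our problem should need $(n\log n)/\Lambda$ tests.

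For \emph{constrained designs}, upper limits on the pool size or on the number of tests per item are studied in \cite{GGJZ,IKO}. Pools of one prescribed size are studied in \cite{CSZ}, for adaptive zero-error testing.

The guess $(n\log n)/\Lambda$ turns out to be wrong: the error probability can be made to vanish as soon as $T/n\to\infty$, however slowly. What happens at order $n\log n$ is a change in the kind of design that is best.

\begin{theorem}\label{main}
Fix $p$, $W$ and $\delta>0$. Let $n\to\infty$ with $T=T(n)$, and put $\tau_{\mathrm c}=(\log n)/(\Lambda-a)$.
\begin{enumerate}
\item[(a)] If $\tau\le(1-\delta)\tau_{\mathrm c}$ and the fractional part of $\tau$ lies in $[\delta,1-\delta]$, then
\[
\epsilon^*(n,T)=(1+o(1))\,\beta^{\lfloor\tau\rfloor}.
\]
\item[(b)] If $\tau\ge(1+\delta)\tau_{\mathrm c}$, $\tau=o(\sqrt n)$, and $2$ is not an optimal weight, then
\[
(1-o(1))\min\{p,q\}\,n\ee^{-\Lambda\tau}\le\epsilon^*(n,T)\le O(n\ee^{-\Lambda\tau}).
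\]
The lower bound is asymptotically attained when $n/w$ and $w\tau$ are integers for some optimal weight $w$.
\item[(c)] If $\tau$ is as in (b) and $2$ is an optimal weight, then $\epsilon^*(n,T)=\Theta(n\ee^{-\Lambda\tau}/\tau)$.
\end{enumerate}
\end{theorem}

So below the crossover, \eqref{old} has the wrong exponent. Above it, in the integer case of (b), the answer is asymptotically $n$ times \eqref{old}. For $W=\{2,3,\dots\}$, case (b) covers all $p\le0.16$, since then $p(2-p)^3<1$ and so $3c_3>2c_2$. The value $p=1/2$ falls under (c).

The best designs in (a) pool every item with a few fixed `reference' items, in the hope that these are nondefective. This needs some samples to be divided many times. Our second result allows a limit on this. It is less precise than Theorem \ref{main}, but it also holds through the crossover.

\begin{theorem}\label{tests}
Let $0<\epsilon\le1/2$ and $1\le\Delta\le\infty$. Let $T^*$ be the least number of tests, with weights in $W$ and with each item in at most $\Delta$ tests, that gives error probability at most $\epsilon$. Put $N=\max\{1,n/\Delta\}$ and
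\[
\tau^*=\min\left\{\frac{\log(N/\epsilon)}{a},\ \frac{\log(n/\epsilon)}{\Lambda}\right\}.
\]
There is a constant $C=C(p,W)$ such that, whenever $\min\{n,\Delta\}\ge C(1+\tau^*)$,
\[
\tau^*-C\log(2+\tau^*)\le T^*/n\le\tau^*+C .
\]
\end{theorem}

For example, if $\epsilon$ is fixed and $\Delta=n^\alpha$ with $0<\alpha<1$, then $T^*\sim\min\{(1-\alpha)/a,\,1/\Lambda\}\,n\log n$.

The same method gives a result about the original problem, where all pools are permitted.

\begin{corollary}\label{unique}
Fix $p$, an integer $d\ge1$, $0<\epsilon<p^d$ and $0<\delta<1$. If a design with arbitrary weights has error probability at most $\epsilon$, and $n'$ of its items are not tested individually, then
\[
T\ge n+(d-\delta)n'-O(1).
\]
\end{corollary}

With $d=1$, a design with $n+o(n)$ tests and error probability at most $\epsilon<p$ must test all but $o(n)$ items individually. The threshold $p$ is sharp. Pairing one item with each of the others uses $n-1$ tests, none individual, and has error probability at most $p+o(1)$.

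Our designs are elementary, and the main work is in the lower bounds. These use the disguised items and the averaging argument of \cite{aldridge}. Related correlation bounds were used by M\'ezard and Toninelli \cite{MT} for two-stage testing. Setting aside large tests and heavily used items, in order to find many nearly independent disguised items, follows \cite{COGHL,BPS,HKSZ}. Those papers can simply remove the heavily used items. We cannot, since these items cause the behaviour in Theorem \ref{main}(a).

\section{Definitions and notation}

\begin{definition}
A \emph{design} is a list of tests. We identify a test $t$ with its set of items, and write $w_t=|t|$. A test is \emph{positive} if it meets the defective set $\mathcal K$, and \emph{negative} otherwise. A \emph{decoder} maps the outcomes to an estimate of $\mathcal K$. We write $\mathcal E$ for the event that the estimate is wrong, and $\Pe=\PP(\mathcal E)$.
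\end{definition}

Random designs and decoders are mixtures of deterministic ones, so we assume both are deterministic. Implicit constants depend only on $p$, $W$ and any parameters declared fixed. We write $\bar w$ for the largest optimal weight, and $\rho=\min\{p,q\}/\max\{p,q\}$.

\begin{definition}[\cite{aldridge}]
An item $i\in t$ is \emph{disguised} in $t$ if $t\setminus\{i\}$ contains a defective item. It is \emph{totally disguised} if this holds for all its tests. Write $D_i$ for this event, and $Z$ for the number of totally disguised items.
\end{definition}

We often use Harris's inequality \cite{harris}: for independent statuses, the probability of an intersection of increasing events is at least the product of their probabilities. It also applies after conditioning on the statuses of any fixed set of items. In particular, if $\mathcal T$ is a collection of tests containing $i$, all of weight at least $2$, then
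\begin{equation}\label{harris}
\PP(i\text{ is disguised in every }t\in\mathcal T)\ge\exp\Big(-\sum_{t\in\mathcal T}c_{w_t}\Big),
\end{equation}
with equality if the sets $t\setminus\{i\}$ are disjoint.

\begin{lemma}\label{error}
Every decoder satisfies $\EE[Z\one_{\mathcal E^{\mathrm c}}]\le\Pe/\rho$, and hence $\Pe\ge\min\{p,q\}\,\PP(Z\ge1)$. There is a decoder that fails only if some nondefective item is totally disguised.
\end{lemma}

\begin{IEEEproof}
Suppose $\mathcal K$ is decoded correctly and $i$ is totally disguised. Changing the status of $i$ gives a set $\mathcal K'$ with the same outcomes. So $\mathcal K'$ is decoded wrongly, and its probability is at least $\rho$ times that of $\mathcal K$. The set $\mathcal K'$ determines $(\mathcal K,i)$, because $\mathcal K$ is the decoder's output on $\mathcal K'$. Summing over $(\mathcal K,i)$ gives the first claim. Then $\PP(Z\ge1)\le\Pe+\Pe/\rho=\Pe/\min\{p,q\}$.

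For the last claim, declare defective every item that lies in no negative test. This is the COMP decoder; see \cite{ABJ}.
\end{IEEEproof}

The next lemma will show that it does not pay to put reference items into a test that serves two or more other items.

\begin{lemma}\label{padding}
For integers $2\le m<w$, we have $mq^{w-m}c_m<wc_w$. Consequently there is a constant $\kappa_0>0$ such that, for $w\in W$ and $2\le m\le w$, we have $mq^{w-m}c_m\le(1-\kappa_0)\Lambda$ unless $m=w$ and $w$ is optimal.
\end{lemma}

\begin{IEEEproof}
Let $f(y)=-\ee^y\log(1-\ee^{-y})$ and $\lambda=-\log q$. Then $mq^{w-m}c_m=q^{w-1}\,mf((m-1)\lambda)$, so we must show that $mf((m-1)\lambda)$ is strictly increasing in $m\ge2$.

With $z=\ee^{-y}$, we have $f'(y)=f(y)-1/(1-z)$ and
\[
f(y)=\sum_{j\ge0}\frac{z^j}{j+1}\ge\sum_{j\ge0}\Big(\frac z2\Big)^j=\frac2{2-z}.
\]
Therefore
\[
f(y)+2yf'(y)\ge\frac{2(1+2y)}{2-z}-\frac{2y}{1-z}=\frac{2\,(1-z(1+y))}{(2-z)(1-z)}\ge0,
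\]
so $\sqrt y\,f(y)$ is nondecreasing. Thus
\[
\frac{f(m\lambda)}{f((m-1)\lambda)}\ge\sqrt{\frac{m-1}{m}}>\frac m{m+1},
\]
where the last step is equivalent to $m^2>m+1$. The second claim follows because only finitely many pairs $(m,w)$ give a value above $\Lambda/2$.
\end{IEEEproof}

We also need to know that two items are seldom disguised together.

\begin{lemma}\label{pair}
There is a constant $\zeta>0$ with the following property. Let $\mathcal F$ be a collection of tests of optimal weights, no two sharing more than one item. Let $C_i$ be the event that $i$ is disguised in all its tests in $\mathcal F$, and call $k$ a \emph{partner} of $i$ if $\{i,k\}\in\mathcal F$. Let $j\ne i$, and let $\mathcal T\subseteq\mathcal F$ consist of tests $t\ni j$ such that $t\setminus\{j\}$ contains neither $i$ nor a partner of $i$. Then
\[
\PP(j\text{ is disguised in every }t\in\mathcal T\mid C_i)\le\ee^{-\zeta|\mathcal T|}.
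\]
\end{lemma}

\begin{IEEEproof}
Call the disjoint sets $t\setminus\{i\}$, for $i\in t\in\mathcal F$, \emph{blocks}. Given $C_i$, the different blocks and the items outside all blocks are mutually independent. For $t\in\mathcal T$, the set $t\setminus\{j\}$ meets each block in at most one item, and every block it meets has at least two items. So, given $C_i$, its items are independent, and each is nondefective with probability at least $pq$. Hence $j$ is disguised in $t$ with conditional probability at most $1-(pq)^{\bar w}$.

The sets $t\setminus\{j\}$ are disjoint. Each meets fewer than $\bar w$ blocks, and each block meets fewer than $\bar w$ of them. We can therefore greedily choose at least $|\mathcal T|/\bar w^2$ of them, no two meeting the same block. The corresponding events are conditionally independent, so we may take $\zeta=(pq)^{\bar w}/\bar w^2$.
\end{IEEEproof}

\section{Proof of main theorem}

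The idea is that tests can be spent in two ways. A test that pools one item with references is charged wholly to that item. Its advantage is that all such tests with the same references are spoiled together, so there is no union bound over $n$ items. A test that pools $w$ ordinary items costs each of them only $1/w$, but then there are about $n$ separate chances to fail. We first give designs of both kinds, and then show that nothing else does better.

Write $\Psi=n\ee^{-\Lambda\tau}$. In cases (b) and (c), we have $\tau\to\infty$ and
\begin{equation}\label{psi}
\Psi\le\ee^{-a'\tau},\qquad\text{where } a'=\Lambda-\frac{\Lambda-a}{1+\delta}>a .
\end{equation}

\subsection{Upper bounds}\label{upper}

\emph{Part (a).} Let $d=\lfloor\tau\rfloor=O(\log n)$. There is nothing to prove if $d=0$. Otherwise choose $d$ disjoint reference groups of $r-1$ items, and test every other item together with each group in turn. Also test each reference item with each of $\lceil\sqrt n\rceil$ disjoint groups of $r-1$ nonreference items. This uses at most $dn+o(n)\le T$ tests.

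A nonreference item can be totally disguised only if every reference group contains a defective item. By Lemma \ref{error}, we can achieve
\[
\Pe\le\beta^d+d(r-1)\beta^{\sqrt n}=(1+o(1))\beta^d .
\]

\emph{Part (b).} We use a standard \emph{cyclic design}, defined for any optimal weight $w$ and any $d\ge1$ with $n\ge w^2d$. Let $m=\lfloor n/w\rfloor$, and label $wm$ items by pairs $(j,z)$ with $0\le j<w$ and $z\in\mathbb Z_m$. Use the tests
\[
\{(j,z+js):0\le j<w\},\qquad z\in\mathbb Z_m,\quad 0\le s<d .
\]
Each labelled item lies in $d$ of these. If two of them shared two items, we would have $(j-j')(s-s')\equiv0\pmod m$ with $j\ne j'$ and $s\ne s'$. This is impossible, as $wd\le m$. Test each of the fewer than $w$ unlabelled items with each of $d$ disjoint groups of $w-1$ labelled items.

In total there are at most $(d+1)n/w$ tests, each item is in at most $d+w$ of them, and $\PP(D_i)\le\ee^{-dc_w}$ for all $i$. Taking $d=\lfloor w\tau\rfloor-1$ gives $\Pe=O(\Psi)$.

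Now suppose $n/w$ and $d=w\tau$ are integers. There are no unlabelled items, the design has exactly $T$ tests, and $\PP(D_i)=\ee^{-\Lambda\tau}$. Note that $D_i$ is independent of the status of $i$. If $p\ge1/2$, Lemma \ref{error} gives $\Pe\le q\Psi$, as required.

If $p<1/2$, use the DD decoder \cite{ABJ}, which declares an item defective when it lies in a positive test whose other items all lie in negative tests. This has no false positives. If it misses a defective item $j$, then each test containing $j$ contains another defective item or a totally disguised nondefective item. So one of the following occurs:
\begin{itemize}
\item a defective item is totally disguised;
\item two items are totally disguised;
\item an item $i$ is totally disguised, and an item $j$ sharing a test with $i$ is disguised in its other $d-1$ tests.
\end{itemize}
The first has probability at most $p\Psi$. For each $i$, only $O(\tau^2)$ items $j$ lie in a test meeting a test of $i$. Lemma \ref{pair} applies to these, with no partners since $w\ge3$. For all other $j$, the events $D_i$ and $D_j$ are independent. The last two cases therefore have probability at most $O(\tau^2)\Psi\ee^{-\zeta(d-1)}+\Psi^2=o(\Psi)$.

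\emph{Part (c).} Here $\ee^{-\Lambda}=p^2$. Let $d=\lfloor2\tau\rfloor-1$. Form $\lfloor n/(2d)\rfloor$ disjoint batches, each made of two halves of $d$ items. In each batch, test every pair with one item in each half. Pair each leftover item with every item of one fixed half. This uses at most $dn/2+2d^2\le T$ tests, as $\tau=o(\sqrt n)$. If $Z\ge1$, then some half is entirely defective. So we can achieve $\Pe\le(n/d)p^d=O(\Psi/\tau)$.

\subsection{A general lower bound}

Fix a design and a decoder, with each item in at most $\Delta\le\infty$ tests. Let $V$ be a set of items such that every test meeting $V$ has weight in $W$. Except in the proof of Corollary \ref{unique}, $V$ will be the set of all items.

Take parameters $M\ge2$ and $H\ge1$. A test is \emph{short} if its weight is at most $M$, and \emph{long} otherwise. An item is \emph{ordinary} if it belongs to $V$ and lies in at most $H$ short tests. All other items are \emph{hubs}, and $\xi$ denotes the vector of their statuses. Let $m_t$ be the number of ordinary items in $t$. The \emph{load} of an ordinary item is
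\[
\ell_i=\sum_{t\ni i}\frac1{m_t}.
\]
The total load is at most the number of tests meeting $V$.

A short test is \emph{private} if $m_t=1$, and \emph{shared} if $m_t\ge2$. For ordinary $i$, let $u_i$ be its number of private tests, and put
\[
X_i=-\log\PP(i\text{ is disguised in all its shared tests}\mid\xi),\qquad\mu_i=\EE X_i .
\]
Then $X_i$ is a nonnegative decreasing function of $\xi$. Given $\xi$, item $i$ is disguised in a shared test $t$ with probability $1$ if $t$ contains a defective hub, and with probability $\ee^{-c_{m_t}}$ otherwise. So Harris's inequality and Lemma \ref{padding} give
\begin{equation}\label{mu}
\mu_i\le\sum_{t\ni i,\ t\text{ shared}}q^{w_t-m_t}c_{m_t}\le\Lambda(\ell_i-u_i).
\end{equation}

\begin{lemma}\label{moment}
Let $L\ge1$ and $0<\eta<1$ satisfy $Lwc_w\le\eta$ for all $w>M$. Let $I$ be a nonempty set of ordinary items, all with $\ell_i\le L$, $u_i=u$ and $\mu_i\le\mu$. For $x>0$, put $\gamma=\beta^u x/(\mu+x)$. Then
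\[
\frac{(1-\eta)^2}{\Pe}\le\min\left\{\frac1\gamma,\ 1+\frac{LM^3\Delta}{\gamma|I|}\right\}+\Big(LM^3H+1+\frac2\rho\Big)\frac{\ee^{\mu+x}}{\gamma|I|}.
\]
\end{lemma}

\begin{IEEEproof}
For $i\in I$, let $G_i$ be the event that $X_i\le\mu+x$ and every private test of $i$ contains a defective hub. This is an increasing event determined by $\xi$. By Markov's and Harris's inequalities, $\PP(G_i)\ge\gamma$. Put $S=\sum_{i\in I}\PP(G_i)\ge\gamma|I|$.

Let $A_i$ and $B_i$ be the events that $i$ is disguised in all its short tests and in all its long tests, respectively. Define
\[
Y_i=\ee^{X_i}\one_{G_i\cap A_i},\qquad Y=\sum_{i\in I}Y_i\one_{B_i}.
\]
Then $\EE[Y_i\mid\xi]=\one_{G_i}$, $Y_i\le\ee^{\mu+x}$, and $Y\le\ee^{\mu+x}Z$.

\emph{First moment.} A long test $t\ni i$ has $c_{w_t}\le\eta/(Lm_t)$, so \eqref{harris} gives $\PP(B_i)\ge\ee^{-\eta}\ge1-\eta$. Applying Harris's inequality first given $\xi$, and then unconditionally,
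\[
\EE[Y_i\one_{B_i}]\ge\EE\big[\one_{G_i}\PP(B_i\mid\xi)\big]=\PP(G_i\cap B_i)\ge(1-\eta)\PP(G_i).
\]
Hence $(1-\eta)S\le\EE Y\le S$.

\emph{Second moment.} Let $\partial i$ be the set of other items in the short tests of $i$. Both $Y_i$ and $G_i$ depend only on $\partial i$. Item $i$ lies in at most $LM$ short tests, so $|\partial i|\le LM^2$.

Fix $i\in I$. For at most $LM^3H+1$ items $j\in I$, either $j=i$ or $\partial i\cap\partial j$ contains an ordinary item. For these, $\EE Y_iY_j\le\ee^{\mu+x}\PP(G_i)$. For the other $j\in I$, the variables $Y_i$ and $Y_j$ are independent given $\xi$, so $\EE Y_iY_j=\PP(G_i\cap G_j)$. This is always at most $\PP(G_i)$. It equals $\PP(G_i)\PP(G_j)$ when $\partial i\cap\partial j=\emptyset$, which holds for all but $LM^3\Delta$ items $j$. Summing,
\[
\EE Y^2\le S\Big(\min\{|I|,\ S+LM^3\Delta\}+(LM^3H+1)\ee^{\mu+x}\Big).
\]

Finally, the Cauchy--Schwarz inequality and Lemma \ref{error} give
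\[
(\EE Y)^2\le\EE[Y\one_{\mathcal E}]^2+2\,\EE[Y\one_{\mathcal E^{\mathrm c}}]\,\EE Y\le\Pe\Big(\EE Y^2+\frac{2S\ee^{\mu+x}}\rho\Big).
\]
Insert the moment bounds and divide by $\Pe S^2$.
\end{IEEEproof}

\begin{proposition}\label{general}
Fix $\eta,\delta\in(0,1)$. Let $|V|=n'\ge1$, and suppose that at most $(L-\delta)n'$ tests meet $V$, where $L$ is a positive integer. Then
\[
\frac{(1-\eta)^3}{\Pe}\le\min\left\{\beta^{1-L},\ 1+O\Big(\frac{L^6\beta^{-L}\Delta}{n'}\Big)\right\}+O\Big(\frac{L^{10}\ee^{\Lambda L}}{n'}\Big).
\]
\end{proposition}

\begin{IEEEproof}
Let $M\ge2$ be the least integer with $Lwc_w\le\eta$ for all $w>M$. Since $wc_w$ decays exponentially, $M=O(L)$. Put $H=2L^2M/\delta=O(L^3)$.

The set $V$ contains at most $Ln'M/H=\delta n'/(2L)$ hubs, and at most $n'-\delta n'/L$ ordinary items have load $L$ or more. So at least $\delta n'/(2L)$ ordinary items have load less than $L$. These have $u_i\in\{0,\dots,L-1\}$, so some set $I$ of at least $\delta n'/(2L^2)$ of them has a common value $u$.

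Put $v=L-u\ge1$. By \eqref{mu}, we may apply Lemma \ref{moment} with $\mu=\Lambda v$ and $x=\Lambda/\min\{a,\eta\}$. Then $1/\gamma=\beta^{-u}(1+v\min\{a,\eta\})$. Since
\[
1+v\min\{a,\eta\}\le(1+\eta)(1+(v-1)a)\le\frac{\beta^{1-v}}{1-\eta},
\]
we have $(1-\eta)/\gamma\le\beta^{1-L}$. Also $\ee^{\mu+x}/\gamma=O(L\ee^{\Lambda v+au})=O(L\ee^{\Lambda L})$. Substituting these bounds gives the result.
\end{IEEEproof}

\subsection{The lower bound in part (a)}

Apply Proposition \ref{general} to all $n$ items, with $L=\lfloor\tau\rfloor+1$. Its last term is $o(\beta^{1-L})$, because
\[
L^{10}\ee^{(\Lambda-a)L}/n=O\big((\log n)^{10}n^{-\delta}\big).
\]
So $\Pe\ge((1-\eta)^3-o(1))\beta^{\lfloor\tau\rfloor}$ for every fixed $\eta$. This completes the proof of (a).

\subsection{The lower bounds in parts (b) and (c)}

We may assume $\Pe\le\Psi$, since otherwise there is nothing to prove. We show that this forces almost all the load to come from tests to which Lemma \ref{pair} applies. Take $V$ to be all the items, $M=\lceil\tau\rceil$ and $H=\tau^4$. There are at most $TM/H=O(n/\tau^2)$ hubs.

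\emph{Step 1: Measuring waste.} Call a test \emph{standard} if it has optimal weight and contains no hub. For large $n$, standard tests are shared. Two standard tests \emph{clash} if they have at least two items in common. For ordinary $i$, let $b_i$ be the part of $\ell_i$ due to nonstandard tests. Among the standard tests containing $i$, choose a maximal matching of clashing pairs, and let $k_i$ be its number of pairs. Note that $b_i+k_i\le\bar w\ell_i$.

We claim that, for every small enough constant $\kappa>0$,
\begin{equation}\label{waste}
au_i+\mu_i\le\Lambda s_i,\qquad\text{where } s_i=\ell_i-\kappa(b_i+k_i).
\end{equation}
If $t,t'\ni i$ clash, then $i$ is disguised in both with probability
\[
1-q^{w_t-1}-q^{w_{t'}-1}+q^{|t\cup t'|-1}\ge(1+pq^{2\bar w})(1-q^{w_t-1})(1-q^{w_{t'}-1}),
\]
because $|t\cup t'|\le w_t+w_{t'}-2$. This event is independent of $\xi$. Treating each matched pair as a single event in Harris's inequality improves the first bound in \eqref{mu} by $k_i\log(1+pq^{2\bar w})$.

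Now consider what each test contributes to the resulting bound on $au_i+\mu_i$. A standard test contributes $\Lambda/m_t$. Any other shared test contributes at most $(1-\kappa_0)\Lambda/m_t$, by Lemma \ref{padding}. A private test contributes $a\le\Lambda/2$, and a long test contributes nothing. This proves \eqref{waste}.

We have $s_i\ge(1-\kappa\bar w)\ell_i$. Fix $\kappa$ so small that also $\kappa\bar w\le1/2$ and $a'':=a/(1-\kappa\bar w)<a'$. Then $s_i\le\tau$ implies $\ell_i\le2\tau$ and $au_i\le a''\tau$.

\emph{Step 2: There is little waste.} Put $\tau_-=\tau-(13/\Lambda)\log\tau$. Suppose that more than $n/\tau^2$ ordinary items have $s_i<\tau_-$. Then some set $I$ of $\Omega(n/\tau^3)$ of them has a common value $u$. By \eqref{waste}, Lemma \ref{moment} applies for large $n$, with $L=2\tau$, $\eta=1/2$, $\mu=\Lambda\tau_--au$ and $x=1$. Here $1/\gamma=O(\tau\ee^{au})$ and $LM^3H=O(\tau^8)$, so
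\[
\frac1{\Pe}=O\big(\tau\ee^{a''\tau}\big)+O\big(\tau^{12}\ee^{\Lambda\tau_-}/n\big)=o(1/\Psi),
\]
using \eqref{psi}. This contradicts $\Pe\le\Psi$.

Hence the set $U$ of ordinary items with $s_i\ge\tau_-$ has size $n-O(n/\tau^2)$. Since the total load is at most $n\tau$,
\[
\sum_{i\in U}(\ell_i-\tau_-)+\sum_{\text{ordinary }i\notin U}\ell_i\le n\tau-|U|\tau_-=O(n\log\tau).
\]
For $i\in U$ we have $\ell_i-\tau_-\ge\kappa(b_i+k_i)\ge0$. It follows that, with sums over ordinary items,
\begin{equation}\label{small}
\sum_i(b_i+k_i)=O(n\log\tau),\qquad\sum_{i:\,\ell_i>2\tau}\ell_i=O(n\log\tau).
\end{equation}

\emph{Step 3: Most load comes from clean tests.} Call a test \emph{clean} if it is standard, clashes with no other standard test, and contains no item of load above $2\tau$.

The unmatched standard tests containing $i$ meet one another only in $i$, by maximality of the matching. So each matched test clashes with at most $\bar w$ of them. Thus at most $2(1+\bar w)k_i$ standard tests containing $i$ clash with another standard test containing $i$. Also, $i$ lies in at most $\bar w\ell_i$ standard tests. By \eqref{small}, only $O(n\log\tau)$ standard tests are not clean, and the total load from tests that are not clean is $O(n\log\tau)$.

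Let $J$ be the set of $i\in U$ that receive load at most $\sqrt\tau$ from tests that are not clean. Then $|U\setminus J|=O(n\log\tau/\sqrt\tau)$, so $|J|=(1-o(1))n$ and
\[
\sum_{i\in J}\ell_i\le n\tau-|U\setminus J|\,\tau_-=|J|\tau+(n-|U|)\tau+|U\setminus J|(\tau-\tau_-)=|J|\tau+o(n).
\]
Since $c_{w_t}\le\Lambda/m_t$, \eqref{harris} gives $\PP(D_i)\ge\ee^{-\Lambda\ell_i}$. By Jensen's inequality,
\begin{equation}\label{first}
\sum_{i\in J}\PP(D_i)\ge(1-o(1))\Psi .
\end{equation}

\emph{Step 4: The events are nearly disjoint.} We use Lemma \ref{pair} with $\mathcal F$ the clean tests. Every item lies in at most $2\bar w\tau$ clean tests. For large $n$, each $i\in J$ receives load at least $\tau-2\sqrt\tau$ from clean tests. So it lies in at least $\tau+1$ of them, and the equality case of \eqref{harris} gives
\[
\PP(C_i)\le\ee^{-\Lambda\tau+2\Lambda\sqrt\tau}.
\]

For distinct $i,j\in J$, call $j$ a \emph{twin} of $i$ if, for more than $\tau/2$ clean tests $t\ni j$, the set $t\setminus\{j\}$ contains a partner of $i$. Only $O(\tau^2)$ clean tests contain a partner of $i$, and each has at most $\bar w$ items. So $i$ has $O(\tau)$ twins. In the graph joining each item to its twins, every subgraph therefore has a vertex of degree $O(\tau)$. Hence this graph has a proper colouring with $\chi=O(\tau)$ colours. In case (b) there are no partners, and we take $\chi=1$.

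Let $J'$ be a colour class carrying at least a fraction $1/\chi$ of the sum in \eqref{first}. Distinct $i,j\in J'$ share at most one clean test, so Lemma \ref{pair} applies with $|\mathcal T|\ge\tau/2$. It gives $\PP(D_i\cap D_j)\le\PP(C_i)\ee^{-\zeta\tau/2}$. Moreover, for each $i$ and all but $O(\tau^2)$ items $j$, the events $C_i$ and $C_j$ depend on disjoint sets of items, and then $\PP(D_i\cap D_j)\le\PP(C_i)\PP(C_j)$. By \eqref{psi},
\[
\sum_{i,j\in J',\ i\ne j}\PP(D_i\cap D_j)\le\Psi\Big(O(\tau^2)\,\ee^{2\Lambda\sqrt\tau-\zeta\tau/2}+\Psi\ee^{4\Lambda\sqrt\tau}\Big)=\Psi\ee^{-\Omega(\tau)}.
\]
Bonferroni's inequality now gives $\PP(Z\ge1)\ge(1-o(1))\Psi/\chi$. By Lemma \ref{error},
\[
\Pe\ge(1-o(1))\min\{p,q\}\,\Psi/\chi .
\]
This proves both lower bounds, and completes the proof of Theorem \ref{main}.

\section{Proofs of the other results}

\begin{IEEEproof}[Proof of Theorem \ref{tests}]
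For the lower bound, take a design with $\Pe\le\epsilon$. We may assume $\tau\le\tau^*$. Apply Proposition \ref{general} with $L=\lceil\tau\rceil+1$, $\delta=1/2$ and $(1-\eta)^3=3/4$. The minimum there is at most $1+O(L^6\beta^{-L}/N)$. Hence
\[
\frac1{4\epsilon}\le\frac3{4\epsilon}-1\le O\big((2+\tau^*)^{10}\big)\Big(\frac{\ee^{a\tau}}N+\frac{\ee^{\Lambda\tau}}n\Big).
\]
By the definition of $\tau^*$, the last bracket is at most $2\ee^{-a(\tau^*-\tau)}/\epsilon$. So $\tau^*-\tau=O(\log(2+\tau^*))$.

For the upper bound, first suppose $\tau^*=\log(n/\epsilon)/\Lambda$. Use the cyclic design of Section \ref{upper} with $d=\lceil w\tau^*\rceil$. It has at most $n(\tau^*+1)$ tests, and achieves $\Pe\le n\ee^{-dc_w}\le\epsilon$. The requirements $n\ge w^2d$ and $\Delta\ge d+w$ hold if $C$ is large.

Otherwise, let $d=\lceil\log(4N/\epsilon)/a\rceil=\tau^*+O(1)$. Split the items as evenly as possible into $g=2+\lfloor2n/\Delta\rfloor\le4N$ batches, arranged in a cycle. For each batch, choose $d$ disjoint reference groups of $r-1$ items from the next batch, and test each item of the batch with each of these groups. The batch sizes lie between $\min\{n,\Delta\}/4-1$ and $\Delta/2+1$. So, if $C$ is large, the groups exist and each item is in at most $d+\Delta/2+1\le\Delta$ tests. There are $dn$ tests, and $\PP(Z\ge1)\le g\beta^d\le\epsilon$. Lemma \ref{error} finishes the proof.
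\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{unique}]
Let $V$ be the set of $n'$ items not tested individually, and take $W=\{2,3,\dots\}$, so that $\beta=p$. At most $T-(n-n')$ tests meet $V$, and all have weights in $W$. If $T-(n-n')\le(d+1-\delta)n'$ and $n'\ge1$, then Proposition \ref{general} with $L=d+1$ gives
\[
(1-\eta)^3/\epsilon\le p^{-d}+O(1/n').
\]
Since $\epsilon<p^d$, a small enough $\eta$ forces $n'=O(1)$. When $n'=O(1)$, the claim follows from $T\ge n-n'$. In all other cases $T>n+(d-\delta)n'$.
\end{IEEEproof}

The coefficient $d$ cannot be increased when $p^{d+1}\le\epsilon<p^d$ and $n'\le n-d-1$. Test $n-n'$ items individually, and pair each remaining item with the same $d+1$ of them. This uses $n+dn'$ tests and achieves $\Pe\le p^{d+1}$.

\section{Closing remarks}

When individual tests are forbidden, the best design depends on the reliability required. Reference designs are best for error probabilities down to about $n^{-a/(\Lambda-a)}$, and regular designs are best beyond that. For $p=0.1$ and $W=\{2,3,\dots\}$, the optimal weight is $6$, $\Lambda\approx5.36$, and the change comes at about $n^{-0.75}$.

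Aldridge \cite{aldridge} observed that the doubly regular designs of Wadayama \cite{wadayama} cannot have vanishing error probability with a bounded number of tests per item. Theorem \ref{main}(b) shows that designs of this shape become asymptotically optimal once that number is a large enough multiple of $\log n$.

These results measure the cost of a constraint. When individual tests are available, they identify every item with $n$ tests and no error. Also, our constants depend on $p$ and $W$, and we make no claim about $p\to0$.

Some finer questions remain. We have not found the leading constant in Theorem \ref{main}(c), or in (b) outside the integer case. Near $\tau_{\mathrm c}$, Theorem \ref{tests} gives the number of tests only to within $O(n\log\log n)$. It would be interesting to know whether a mixture of the two kinds of design is best in that window.

\end{document}
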